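\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Kb}{\mathbf K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\toL}{\stackrel{L}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title{\sc QML estimators for VARMA models with time-dependent coefficients: a necessary and sufficient condition for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian quasi-maximum likelihood estimation of vector ARMA models whose coefficients and innovation covariance matrices depend on time. The existing theory assumes geometrically decaying memory and more than four moments. We show that, in a smooth identified model, one condition is enough: the operator norm of the matrices that define the score must be negligible compared with their Frobenius norm. If the innovations are Gaussian, or if no single innovation dominates the score, this condition is also necessary for the usual normal limit of the estimator. The autoregressive and moving average parameters need only uniformly integrable second moments, and their information may grow at any rate. In particular, the geometric bound on the memory beyond lag $\nu$ can be replaced by $o(1)$ for asymptotic normality, and by $o(1/\log\log\nu)$ for almost sure consistency of the global estimator. Two examples with roots tending to the unit circle illustrate the results.
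\end{abstract}

\noindent Running title: A criterion for normality of QMLEs in tdVARMA models

\section{Introduction}

Once the coefficients of a time series model are allowed to vary, something has to replace the ergodic theorem. For ARMA models with time-dependent coefficients, Azrak \& M\'elard (2006) used the theorems of Klimko \& Nelson (1978) together with geometric bounds on a moving average representation. Alj, Ley \& M\'elard (2015), henceforth ALM, carried this over to vector models, called tdVARMA models; see also Alj, Azrak, Ley \& M\'elard (2017). Theorem 3.1 of ALM provides a local Gaussian quasi-maximum likelihood estimator (QMLE) which is almost surely (a.s.) consistent and asymptotically normal at rate $n^{1/2}$. It assumes eight moments, three derivatives, geometric decay of the memory, and two further bounds on multiple sums. Azrak \& M\'elard (2021) and Alj, Azrak \& M\'elard (2025) let the coefficients depend on the series length $n$. To our knowledge the last paper contains the most general result available. It lowers the moment order to slightly more than four, and keeps the geometric decay and the rate $n^{1/2}$.

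These conditions are only sufficient. Here we identify the restriction on the memory that is really needed. The score for an autoregressive or moving average parameter is a quadratic form in the innovations, with a strictly triangular matrix. Let $\kappa_n$ be the largest operator norm of these matrices, scaled so that their Frobenius norms are of order one. Under smoothness and identifiability assumptions we prove the following.
\begin{enumerate}
\item If $\kappa_n\to0$, the QMLE is asymptotically normal with the inverse information as covariance matrix. No stability or invertibility is assumed, and the information may grow at any rate. The autoregressive and moving average parameters need two moments. The scale parameters need four.
\item Conversely, this normal limit forces $\kappa_n\to0$, for any number of parameters. This holds for Gaussian innovations, and for all admissible innovations when no single one of them dominates the score. Some such proviso is unavoidable.
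\item Under a version of $\kappa_n\to0$ that is uniform in the parameter, the global QMLE is consistent. An iterated logarithm more gives a.s. consistency.
\end{enumerate}

Three other lines of work are close to ours.
\begin{itemize}
\item[-] For stationary models, two moments have been known to suffice since Hannan (1973) and Dunsmuir \& Hannan (1976). For time-varying models, Dahlhaus (2000) and Bardet et al.\ (2020) rely on local stationarity, while Bibi \& Francq (2003) and Francq \& Gautier (2004) treat univariate models with recurrent regimes. We assume no regularity in time.
\item[-] Particular unstable models have been analysed in detail. Phillips \& Magdalinos (2007) treat moderate deviations from a unit root. Barczy \& Pap (2010) obtain Dickey--Fuller, Cauchy and normal limits for time-inhomogeneous diffusions.
\item[-] Comparing operator and Frobenius norms is a classical way to prove normality of quadratic forms (de Jong, 1987) and of Gaussian likelihood estimators (Mardia \& Marshall, 1984). The possible limits of Gaussian quadratic forms are also known (Sevast'yanov, 1961; Nourdin \& Poly, 2012; Bogachev et al., 2015). These results do not give our converse. The estimator is a vector of quadratic forms multiplied by the inverse of a dependent random matrix, and one has to rule out that such a ratio is normal by accident. This is done in Proposition \ref{rigid}, the main new step.
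\end{itemize}

Section \ref{S2} states the results for a general linear model. Section \ref{S3} specializes them to tdVARMA models and compares them with ALM. Section \ref{S4} contains two examples. The proofs are in Appendix \ref{AppA}, and the computations for the examples in Appendix \ref{AppB}.

\section{QMLE for a general linear multivariate model}\label{S2}

\subsection{Some preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. For a matrix-valued function $f$ and $0<a\le1$, let
$$\|f\|_{(a)}=\sup_\theta\|f(\theta)\|_F+\sup_{\theta\ne\theta'}\frac{\|f(\theta)-f(\theta')\|_F}{|\theta-\theta'|^a}.$$
The letters $c,C$ denote positive constants that do not depend on $t$ or $n$.

The parameter is $\theta=(\beta,\gamma)\in\Theta=\cB\times\cG$, where $\cB\subset\R^m$ and $\cG$ are compact convex sets. The true value $\theta^0=(\beta^0,\gamma^0)$ is interior. The vector $\beta$ governs the dynamics and $\gamma$ the scale. Either may be absent, and the statements about it are then void.

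Let $\eta_1,\dots,\eta_n$ be independent random vectors in $\R^r$ with mean zero and identity covariance matrix. The innovations are $u_t=\Sigma_t^{1/2}\eta_t$, where $\Sigma_t=\Sigma_t(\gamma^0)$ for a deterministic family $\Sigma_t(\gamma)$. We suppose that the residuals computed from the data have the form
\begin{equation}\label{res}
e_t(\beta)=u_t+\sum_{s<t}\Psi_{ts}(\beta)\eta_s,\qquad \Psi_{ts}(\beta^0)=0,
\end{equation}
with deterministic $r\times r$ matrices $\Psi_{ts}(\beta)$. They are the blocks of a strictly lower triangular $nr\times nr$ matrix $\Psi_n(\beta)$. The objective function is
$$Q_n(\theta)=\frac12\sum_{t=1}^n\left\{\log\det\Sigma_t(\gamma)+e_t(\beta)^T\Sigma_t(\gamma)^{-1}e_t(\beta)\right\}.$$
The objects $\eta_t$, $\Psi_{ts}$ and $\Sigma_t(\cdot)$ may depend on $n$. When they do not, we speak of the \emph{sequence case}.

A \emph{global QMLE} is a measurable minimizer of $Q_n$ over $\Theta$. A \emph{consistent root} is a sequence $\widehat\theta_n=(\widehat\beta_n,\widehat\gamma_n)$ that tends to $\theta^0$ in probability and at which the gradient of $Q_n$ vanishes with probability tending to one.

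\subsection{General theory}

Let $d_n\to\infty$ be a positive nondecreasing sequence, which will be the order of the information on $\beta$. Put
$$K_{ni}=d_n^{-1/2}\diag(\Sigma_1^{-1/2},\dots,\Sigma_n^{-1/2})\,\partial_i\Psi_n(\beta^0),\qquad i=1,\dots,m.$$
With all derivatives taken at $\theta^0$, define the matrices $V_n$ and $U_n$ by
\begin{align*}
V_{n,ij}&=\frac1{d_n}\sum_{t=1}^nE(\partial_ie_t^T\,\Sigma_t^{-1}\,\partial_je_t)=\tr(K_{ni}^TK_{nj}),\\
U_{n,ij}&=\frac1{2n}\sum_{t=1}^n\tr(\Sigma_t^{-1}\partial_i\Sigma_t\,\Sigma_t^{-1}\partial_j\Sigma_t).
\end{align*}
Our assumptions are as follows, for some $a\in(0,1]$.
\begin{description}
\item[$\Hb_1$] The variables $|\eta_t|^2$ are uniformly integrable, over $t$ and $n$.
\item[$\Hb_2$] The functions $\Sigma_t(\gamma)$ are differentiable, $cI\le\Sigma_t(\gamma)\le CI$ and $\|\partial_j\Sigma_t\|_{(a)}\le C$.
\item[$\Hb_3$] The functions $\Psi_{ts}(\beta)$ are differentiable and $\sum_{s<t\le n}\|\partial_i\Psi_{ts}\|_{(a)}^2\le Cd_n$.
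\item[$\Hb_4$] For large $n$, $V_n\ge cI$ and $U_n\ge cI$.
\item[$\Hb_5$] For every $\delta>0$,
$$\liminf_n\inf_{|\beta-\beta^0|\ge\delta}\frac{\|\Psi_n(\beta)\|_F^2}{d_n}>0,\qquad
\liminf_n\inf_{|\gamma-\gamma^0|\ge\delta}\frac1n\sum_{t=1}^n\|\Sigma_t(\gamma)-\Sigma_t\|_F^2>0.$$
\end{description}
Assumption $\Hb_5$ is global identifiability. By a first-order Taylor expansion it follows from $\Hb_2$--$\Hb_4$ when $\Theta$ is replaced by a small enough neighbourhood of $\theta^0$. By $\Hb_2$--$\Hb_4$, $c\le\|K_{ni}\|_F\le C$ for large $n$.

None of these assumptions limits the memory. That is the role of
\begin{gather*}
\kappa_n=\max_i\|K_{ni}\|,\qquad \rho_n=d_n^{-1/2}\sup_{\beta\in\cB}\|\Psi_n(\beta)\|,\\
\iota_n=\max_{i,t}\sum_s\left(\|K_{ni,ts}\|_F^2+\|K_{ni,st}\|_F^2\right),
\end{gather*}
where $K_{ni,ts}$ are the $r\times r$ blocks of $K_{ni}$. The condition $\kappa_n\to0$ says that no principal component of the vector $(\Sigma_t^{-1/2}\partial_ie_t)_{t\le n}$ retains a fixed share of its total variance. The number $\iota_n\le2r\kappa_n^2$ measures the largest influence of one innovation on the score.

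\begin{theor}\label{T1}
Assume $\Hb_1$--$\Hb_5$ and let $\widehat\theta_n$ be a global QMLE.
\begin{itemize}
\item[(a)] If $\rho_n\to0$, then $\kappa_n\to0$ and $\widehat\theta_n$ is a consistent root.
\item[(b)] In the sequence case, if $\rho_n^2\log\log d_n\to0$, then $\widehat\beta_n\to\beta^0$ a.s. If in addition $d_n=O(n)$ and there is a variable $\zeta$ with
\begin{equation}\label{dom}
E\zeta^2<\infty,\qquad \sup_tP(|\eta_t|>z)\le P(\zeta>z)\quad\text{for all }z>0,
\end{equation}
then $\widehat\gamma_n\to\gamma^0$ a.s.
\end{itemize}
\end{theor}

When fourth moments exist, let $W_n$ be the covariance matrix of $T_n=n^{-1/2}\partial_\gamma Q_n(\theta^0)$.

\begin{theor}\label{T2}
Assume $\Hb_1$--$\Hb_4$.
\begin{itemize}
\item[(a)] If $\kappa_n\to0$, there is a consistent root which is a local minimizer of $Q_n$ with probability tending to one, and every consistent root satisfies
\begin{equation}\label{AN}
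(d_nV_n)^{1/2}(\widehat\beta_n-\beta^0)\toL\cN(0,I_m).
\end{equation}
\item[(b)] If, in addition, the $|\eta_t|^4$ are uniformly integrable and $(V_n,U_n,W_n)\to(V,U,W)$, then
\begin{equation}\label{joint}
\begin{pmatrix}d_n^{1/2}(\widehat\beta_n-\beta^0)\\ n^{1/2}(\widehat\gamma_n-\gamma^0)\end{pmatrix}\toL
\cN\left(0,\begin{pmatrix}V^{-1}&0\\0&U^{-1}WU^{-1}\end{pmatrix}\right).
\end{equation}
\item[(c)] Suppose that the $\eta_t$ are Gaussian or that $\iota_n\to0$. If some consistent root satisfies \eqref{AN}, then $\kappa_n\to0$.
\end{itemize}
\end{theor}

Both theorems are proved in Appendix \ref{AppA}. Note that \eqref{AN} holds even when $\widehat\gamma_n$ converges slowly for lack of fourth moments.

\section{VARMA models with time-dependent coefficients}\label{S3}

\subsection{The model and the representation of its residuals}

The tdVARMA$(p,q)$ model is
$$x_t=\sum_{i=1}^pA_{ti}(\beta^0)x_{t-i}+u_t+\sum_{j=1}^qB_{tj}(\beta^0)u_{t-j},$$
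with $x_t=u_t=0$ for $t<1$. In the notation of ALM, $u_t=g_t\epsilon_t$ and $\Sigma_t(\gamma)=g_t(\gamma)\Sigma g_t(\gamma)^T$. They too take the parameters of the dynamics and of the scale to be functionally independent. Unknown entries of $\Sigma$ may be included in $\gamma$.

The residuals $e_t(\beta)$ solve the same equation with $\beta$ in place of $\beta^0$. Let $\mathbf A(\beta)$ and $\mathbf B(\beta)$ be the block lower triangular matrices with identity diagonal blocks and with $(t,t-k)$ blocks $-A_{tk}(\beta)$ and $B_{tk}(\beta)$, respectively. Stacking vectors over $t$ gives
$$e(\beta)=\mathbf B(\beta)^{-1}\mathbf A(\beta)\mathbf A(\beta^0)^{-1}\mathbf B(\beta^0)\,u.$$
As in ALM, call $\psi_{t0k}(\beta)$ the $(t,t-k)$ block of this product, and put $\psi_{tik}=\partial_i\psi_{t0k}$. Then \eqref{res} holds with $\Psi_{t,t-k}=\psi_{t0k}\Sigma_{t-k}^{1/2}$.

\subsection{QMLE of tdVARMA$(p,q)$ models: asymptotic results}

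\begin{theor}\label{T3}
Consider a tdVARMA$(p,q)$ model satisfying $\Hb_1$ and $\Hb_2$.
\begin{itemize}
\item[(a)] Under $\Hb_3$ and $\Hb_4$, a consistent root satisfying \eqref{AN} exists if $\kappa_n\to0$. When the innovations are Gaussian or $\iota_n\to0$, it exists if and only if $\kappa_n\to0$.
\item[(b)] Take $d_n=n$, assume $\Hb_4$ and $\Hb_5$, and suppose that, for all $i,t,n$ and $\nu\ge1$,
\begin{equation}\label{tail}
\sum_{k=\nu}^{t-1}\|\psi_{tik}\|_{(a)}^2\le\varphi(\nu)<\infty,\qquad\text{where }\varphi(\nu)\to0.
\end{equation}
Then every global QMLE is consistent and satisfies \eqref{AN}. It satisfies \eqref{joint} under the additional conditions of Theorem \ref{T2}(b). In the sequence case it is a.s.\ consistent if \eqref{dom} holds and $\varphi(\nu)=o(1/\log\log\nu)$. Without $\Hb_5$, the same holds for the minimizer over a small fixed neighbourhood of $\theta^0$.
\end{itemize}
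\end{theor}

\begin{rem}[Comparison with ALM]
Suppose that the bounds $\Hb_{3.2}$, $\Hb_{3.3}$ and $\Hb_{3.5}$ of ALM hold uniformly near $\theta^0$. They give $\Hb_2$ and \eqref{tail} with $a=1$ and $\varphi(\nu)=C\Phi^\nu$, $\Phi<1$. Their $\Hb_{3.4}$ implies all our moment conditions and their $\Hb_{3.6}$ implies $\Hb_4$. Their matrices $V$ and $W$ are our $\diag(V,U)$ and $\diag(V,W)$. Theorem \ref{T3}(b) then gives both conclusions of their Theorem 3.1, without $\Hb_{3.7}$ and without third derivatives.

ALM state these bounds at $\theta^0$ only, but some uniformity is indispensable. Let $f$ be smooth, with $f(z)=z$ for $|z|\le1$ and $f(z)=2z$ for $|z|\ge2$. Take the univariate tdAR(1) model with $A_t(\beta)=2^{-t}f(2^t\beta)$, $\beta^0=0$ and standard Gaussian innovations. All derivatives at $0$ agree with those of $A_t(\beta)=\beta$, so the pointwise assumptions hold and predict the limit $\cN(0,1)$. However, uniformly for $1/n\le|\beta|\le1$,
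$$Q_n'(\beta)=-2\sum_tx_{t-1}x_t+4\beta\sum_tx_{t-1}^2+O_p(\log n).$$
A root with $n^{1/2}\widehat\beta_n\toL\cN(0,1)$ would lie in this range with probability tending to one. The display would then give the limit $\cN(0,1/4)$, a contradiction.
\end{rem}

\begin{rem}[Sharpness]\label{sharp}
(i) In \eqref{tail}, a bounded $\varphi$ is not enough. For the tdAR(1) model with $A_t(\beta)=1-1/t+\beta t^{-1/2}$, $\beta^0=0$ and $\Sigma_t=1$, all the other conditions hold with $d_n=n$. Yet \eqref{AN} fails for all innovations satisfying $\Hb_1$; see Appendix \ref{B3}.

(ii) The proviso in the converse cannot be removed. The model $x_1=\eta_1$, $x_t=\beta x_1+\eta_t$ for $t\ge2$, is tdARMA(1,1), with $A_2=\beta$, $B_2=0$, and $A_t=1$, $B_t=-1$ for $t\ge3$. With $d_n=n$ we have $V_n\to1$ and $\kappa_n\to1$. But $\widehat\beta_n-\beta^0=\sum_{t=2}^n\eta_t/\{(n-1)\eta_1\}$, so \eqref{AN} holds if $\eta_1=\pm1$.

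(iii) Four moments are needed for \eqref{joint}. For i.i.d.\ scalar observations with $\Sigma_t(\gamma)=\gamma$, the root $\widehat\gamma_n$ is the mean of their squares.
\end{rem}

\section{Some examples}\label{S4}

Neither example has geometrically decaying memory. In both, the $\eta_t$ do not depend on $n$ and are only required to satisfy $\Hb_1$.

\subsection{Example 1: autoregressions that are linear in the parameters}\label{Ex1}

Let $q=0$, assume $\Hb_2$ with known $\Sigma_t$, and let the $A_{ti}(\beta)$ be arbitrary affine functions of $\beta$. Then $\Psi_n(\beta)$ is linear in $\beta-\beta^0$. Let $\mathcal I_n=d_nV_n$ be the unnormalized information matrix. If $m=1$ and $\mathcal I_n\to\infty$, then $\Hb_3$--$\Hb_5$ hold automatically with $d_n=\mathcal I_n$. If $m>1$ and $\mathcal I_n$ is invertible, they hold with $d_n=n$ for the new parameter $n^{-1/2}\mathcal I_n^{1/2}(\beta-\beta^0)$, restricted to the unit ball. So Theorem \ref{T2} needs no further regularity condition for these models, even when the components converge at different rates.

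As an illustration, take $r=1$ and
$$x_t=(1+\beta^0/t)\,x_{t-1}+\eta_t,\qquad\beta^0\ge0,$$
a discrete relative of the diffusions of Barczy \& Pap (2010). If $\beta^0<1/2$, the QMLE is a.s.\ consistent and
$$(\log n)^{1/2}(\widehat\beta_n-\beta^0)\toL\cN(0,1-2\beta^0).$$
If $\beta^0=1/2$, then \eqref{AN} fails for all admissible innovations. If $\beta^0>1/2$, it fails for Gaussian innovations.

\subsection{Example 2: a moving average root tending to one}\label{Ex2}

Let $r=1$, let $0<\alpha<1$ be known, let $\cB\subset(0,1)$ be a compact interval, and let
$$x_t=\eta_t-(1-\beta^0t^{-\alpha})\,\eta_{t-1}.$$
The residuals are now nonlinear in $\beta$, and the model is not uniformly invertible. The global QMLE is a.s.\ consistent and
$$n^{(1-\alpha)/2}(\widehat\beta_n-\beta^0)\toL\cN\big(0,\,2\beta^0(1-\alpha)\big).$$

\appendix

\section{Proof of theorems}\label{AppA}

Throughout, $\eta$ and $u$ are the stacked vectors, and
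$$S_{ni}=\eta^TK_{ni}\eta,\qquad J_{n,ij}=\langle K_{ni}\eta,K_{nj}\eta\rangle.$$
We have $ES_n=0$ and $ES_nS_n^T=EJ_n=V_n$. In particular $(S_n,J_n)$ is tight.

\subsection{Further preliminaries}

The first lemma uses symmetrization under a H\"older envelope, in the manner of Jain \& Marcus (1975).

\begin{Lem}\label{chain}
Let $y_1,\dots,y_n$ be independent centred vectors with $E|y_t|^2\le C_0$. Let $f_s$ and $f_{ts}$ be deterministic matrix-valued functions on a compact convex set $\mathcal T\subset\R^k$. Then
$$E\Big\|\sum_sf_sy_s\Big\|_{(a/2)}^2\le C\sum_s\|f_s\|_{(a)}^2,\qquad
E\Big\|\sum_{s<t}y_t^Tf_{ts}y_s\Big\|_{(a/2)}^2\le C\sum_{s<t}\|f_{ts}\|_{(a)}^2,$$
where $C$ depends only on $\mathcal T$, $a$ and $C_0$.
\end{Lem}

\begin{proof}
Let $z=y-y'$, where $y'$ is an independent copy of $y$. Each sum is the conditional expectation, given $y$, of the same sum formed with $z$. By Jensen's inequality and symmetry we may thus replace $y_t$ by $\sigma_tz_t$, with independent random signs $\sigma_t$. Call the resulting function $F$, and condition on $z$. Let $L^2$ be $\sum\|f_s\|_{(a)}^2|z_s|^2$ in the first case and $\sum\|f_{ts}\|_{(a)}^2|z_t|^2|z_s|^2$ in the second.

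For $b\ge2$, the $L^b$ norm of a polynomial of degree at most two in the signs is at most $b-1$ times its $L^2$ norm (Bonami, 1970). By Minkowski's inequality this extends to Euclidean coefficients. Hence
$$E_\sigma|F(\theta)|^b\le(bL)^b,\qquad E_\sigma|F(\theta)-F(\theta')|^b\le(bL)^b|\theta-\theta'|^{ab}.$$
Extend $F$ to a cube by composing it with the metric projection on $\mathcal T$. Kolmogorov's criterion for Banach-valued processes (Revuz \& Yor, 1999, Theorem I.2.1) bounds the $L^b$ norm of any H\"older constant of $F$ of order less than $a-k/b$ by $CL$, with $C$ independent of the target space. Taking $b>2k/a$ gives $E_\sigma\|F\|_{(a/2)}^2\le CL^2$. Now take the expectation over $z$.
\end{proof}

The next bound is of the type given by Lata\l a et al.\ (2007) for subgaussian vectors.

\begin{Lem}\label{small}
Under $\Hb_1$, every nonzero matrix $H$ with $nr$ columns satisfies
$$P\big(|H\eta|\le\|H\|_F/4\big)\le C\exp\big(-c\|H\|_F^2/\|H\|^2\big).$$
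\end{Lem}

\begin{proof}
Let $z=\eta-\eta'$, with $\eta'$ an independent copy. The square of the probability is at most $P(|Hz|\le\|H\|_F/2)$. The vector $Hz$ has the law of $\sum_s\sigma_sH_sz_s$, where $H_s$ are the column blocks. By $\Hb_1$ there is an $M$ such that $E(z_sz_s^T1_{|z_s|\le M})\ge I$ for all $s$.

Put $L^2=\sum_s|H_sz_s|^21_{|z_s|\le M}$. Its mean is at least $\|H\|_F^2$, its terms are independent and bounded by $M^2\|H_s\|_F^2$, and $\sum_s\|H_s\|_F^4\le r\|H\|^2\|H\|_F^2$. By Hoeffding's inequality, $P(L^2<\|H\|_F^2/2)$ obeys the required bound.

Fix $z$ with $L^2\ge\|H\|_F^2/2$, and fix the signs $\sigma_s$ for which $|z_s|>M$. As a function of the other signs, $F=|\sum_s\sigma_sH_sz_s|$ is convex and Lipschitz with constant $M\|H\|$, and $EF^2\ge L^2$. By Talagrand (1988), such a function deviates from its median by more than $x$ with probability at most $4\exp\{-x^2/(16M^2\|H\|^2)\}$. So the median is at least $\|H\|_F/\sqrt2-C\|H\|$, and the same inequality bounds $P(F\le\|H\|_F/2)$ as required when $\|H\|_F/\|H\|$ exceeds a constant. Otherwise the claim is trivial.
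\end{proof}

We shall also truncate. Fix $\eps\in(0,1)$. Truncating $\eta_t$ at a high level, then centring and standardizing, we obtain from $\Hb_1$ a function $\tilde\eta_t$ of $\eta_t$ with mean zero, identity covariance matrix, $|\tilde\eta_t|\le C_\eps$ and $E|\eta_t-\tilde\eta_t|^2\le\eps^2$. Let $K$ be strictly block lower triangular, put $X_t=\eta_t^T(K\eta)_t$, and use a tilde for quantities formed with $\tilde\eta$. Independence gives
\begin{equation}\label{trunc}
E|K(\eta-\tilde\eta)|^2\le\eps^2\|K\|_F^2,\qquad\sum_tE(X_t-\tilde X_t)^2\le4\eps^2\|K\|_F^2.
\end{equation}
Since the $X_t-\tilde X_t$ are martingale differences, it follows that
\begin{equation}\label{trunc2}
E|S_n-\tilde S_n|+E\|J_n-\tilde J_n\|\le C\eps.
\end{equation}

\begin{Lem}\label{clt}
Assume $\Hb_1$--$\Hb_4$ and $\kappa_n\to0$. Then $J_n-V_n\to0$ in probability and $V_n^{-1/2}S_n\toL\cN(0,I)$. Under the conditions of Theorem \ref{T2}(b), $(S_n,T_n)\toL\cN(0,\diag(V,W))$.
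\end{Lem}

\begin{proof}
The variable $\tilde J_{n,ij}$ has mean $V_{n,ij}$ and variance at most $C_\eps\|K_{ni}^TK_{nj}\|_F^2\le C_\eps\kappa_n^2$. With \eqref{trunc2} this gives the first claim.

We use the martingale central limit theorem: the Lindeberg condition and convergence in probability of the conditional variance to a constant imply a normal limit with that variance (Hall \& Heyde, 1980, Corollary 3.1). Passing to subsequences, assume $V_n\to V$. Fix $v\in\R^m$ and let $K=\sum v_iK_{ni}$, so that $v^TS_n=\sum_tX_t$. The conditional variance is $|K\eta|^2=v^TJ_nv$, which tends to $v^TVv$. Moreover
$$\sum_tE\tilde X_t^4\le C_\eps\sum_t\Big(\sum_s\|K_{ts}\|_F^2\Big)^2\le C_\eps\iota_n\to0.$$
Since $\eps$ is arbitrary, this and \eqref{trunc} give the Lindeberg condition for the $X_t$.

A linear combination of the components of $T_n$ has the form $\sum_tX_t'$, where $X_t'$ is a centred function of $\eta_t$ and $|X_t'|\le Cn^{-1/2}(1+|\eta_t|^2)$. Uniform integrability of the $|\eta_t|^4$ gives the Lindeberg condition for the $X'_t$. The conditional covariance of the two martingales is $b^TK\eta$, where $b_t=E(X_t'\eta_t)$ and $|b|\le C$. Its second moment is $|K^Tb|^2\le C\kappa_n^2\to0$. Apply the theorem to $X_t+X_t'$.
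\end{proof}

The last lemma is a case of the invariance principle of Rotar' (1979) and Mossel et al.\ (2010).

\begin{Lem}\label{inv}
Assume $\Hb_1$--$\Hb_3$ and $\iota_n\to0$. If $(S_n,J_n)$ converges in law along a subsequence, it has the same limit when $\eta$ is replaced by a standard Gaussian vector.
\end{Lem}

\begin{proof}
We compare expectations of a bounded test function with three bounded derivatives. By \eqref{trunc2}, replacing $\eta$ by $\tilde\eta$ costs $C\eps$. The diagonal part $\sum_s\tilde\eta_s^T(K_{ni}^TK_{nj})_{ss}\tilde\eta_s$ of $\tilde J_{n,ij}$ has mean $V_{n,ij}$ and variance at most $C_\eps\iota_n$. The same holds in the Gaussian case, so in both cases it can be replaced by $V_{n,ij}$.

What remains is affine in each $\tilde\eta_t$, with a coefficient $\Delta_t$ that is linear in the other variables. The $t$-th column block of $K_{ni}^TK_{nj}$ has Frobenius norm at most $\|K_{ni}\|$ times that of $K_{nj}$. Hence the sum $I_t$ of the squared coefficients of $\Delta_t$ satisfies $I_t\le C\iota_n$ and $\sum_tI_t\le C$. Replace the $\tilde\eta_t$ by Gaussian vectors one at a time. The first two moments agree, so Taylor's formula bounds the total error by
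$$C_\eps\sum_tE\|\Delta_t\|_F^3\le C_\eps\sum_tI_t^{3/2}\le C_\eps\iota_n^{1/2}.$$
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{Expansion of the objective function}

Here only $\Hb_1$--$\Hb_3$ are assumed. Put $w_n(\beta)=\Psi_n(\beta)\eta$ and $\Lambda(\gamma)=\diag(\Sigma_t(\gamma)^{-1})$. Then $Q_n(\theta)=G_n(\gamma)+D_n(\theta)$, where $G_n(\gamma)=Q_n(\beta^0,\gamma)$ and
$$D_n(\theta)=M_n(\theta)+\tfrac12w_n(\beta)^T\Lambda(\gamma)w_n(\beta),\qquad M_n(\theta)=u^T\Lambda(\gamma)w_n(\beta).$$

\subsubsection{The term $D_n$}

Let $Y_n$ be the sum over $i,j$ of the $\|\cdot\|_{(a/2)}$ norms of $\partial_{\beta_i}w_n$, $\partial_{\beta_i}M_n$ and $\partial_{\gamma_j}\partial_{\beta_i}M_n$. Lemma \ref{chain} gives $EY_n^2\le Cd_n$.

In the sequence case $Y_n$ is a submartingale, because the first norms are nondecreasing in $n$ and the others are norms of martingales. By Doob's inequality, $P(\max_{n:\,d_n<2^{j+1}}Y_n>j2^{j/2})\le Cj^{-2}$. The Borel--Cantelli lemma then gives
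\begin{equation}\label{Yas}
Y_n=O(d_n^{1/2}\log d_n)\quad\text{a.s.}
\end{equation}

Write $h=d_n^{1/2}(\beta-\beta^0)$ and $Z_n=1+Y_n^2/d_n=O_p(1)$. The functions $w_n$, $M_n$ and $\partial_\gamma M_n$ vanish at $\beta=\beta^0$ and are Lipschitz in $\beta$ with constant $Y_n$. Therefore, on $\Theta$,
\begin{align}
D_n(\theta)&\ge c|w_n(\beta)|^2-Y_n|\beta-\beta^0|,\label{D1}\\
|\partial_\gamma D_n(\theta)|&\le CZ_n(|h|+|h|^2).\label{D2}
\end{align}
Next, $\partial_{\beta_i}Q_n=\partial_{\beta_i}M_n+(\partial_iw_n)^T\Lambda w_n$, and $w_n(\beta)$ differs from its linearization at $\beta^0$ by at most $Y_n|\beta-\beta^0|^{1+a/2}$. Comparing the other factors with their values at $\theta^0$ yields
\begin{equation}\label{D3}
\big|d_n^{-1/2}\partial_\beta Q_n(\theta)-S_n-J_nh\big|\le CZ_n|\theta-\theta^0|^{a/2}(1+|h|).
\end{equation}
Integration from $(\beta^0,\gamma)$ to $(\beta,\gamma)$ gives
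\begin{equation}\label{D4}
\big|D_n(\theta)-h^TS_n-\tfrac12h^TJ_nh\big|\le CZ_n|\theta-\theta^0|^{a/2}(|h|+|h|^2).
\end{equation}

\subsubsection{The term $G_n$}

Let $N_n(\gamma)=G_n(\gamma)-EG_n(\gamma)=\frac12\sum_t\tr\{\Sigma_t(\gamma)^{-1}(u_tu_t^T-\Sigma_t)\}$. On compact subsets of $(0,\infty)$ we have $z-1-\log z\ge c(z-1)^2$. Applying this to the eigenvalues of $\Sigma_t(\gamma)^{-1}\Sigma_t$ gives
\begin{equation}\label{G1}
G_n(\gamma)-G_n(\gamma^0)\ge c\sum_t\|\Sigma_t(\gamma)-\Sigma_t\|_F^2-2\sup_\cG|N_n|.
\end{equation}
For fixed $\gamma$, $N_n(\gamma)$ is a sum of independent, centred, uniformly integrable variables, so it is $o_p(n)$. In the sequence case under \eqref{dom}, the summands are stochastically dominated by an integrable variable, so $N_n(\gamma)=o(n)$ a.s.\ (Hall \& Heyde, 1980, Theorem 2.19). The Lipschitz constant of $N_n$ is at most $C\sum_t(1+|\eta_t|^2)$, which is $O(n)$ in the same two senses. Using finite nets we obtain
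\begin{equation}\label{G2}
n^{-1}\sup_\cG|N_n|\to0
\end{equation}
in probability, and a.s.\ in the sequence case under \eqref{dom}.

\subsection{Proof of Theorem \ref{T1}}

Comparing $\widehat\theta_n$ with $(\beta^0,\widehat\gamma_n)$ and with $\theta^0$ gives
\begin{equation}\label{basic}
D_n(\widehat\theta_n)\le0,\qquad G_n(\widehat\gamma_n)-G_n(\gamma^0)\le-D_n(\widehat\theta_n).
\end{equation}
In particular $|w_n(\widehat\beta_n)|^2\le CY_n$, by \eqref{D1}.

Fix $\delta>0$ and let $\cB_\delta=\{\beta\in\cB:|\beta-\beta^0|\ge\delta\}$. By $\Hb_5$ there is a $c_\delta>0$ such that $\|\Psi_n(\beta)\|_F\ge4c_\delta d_n^{1/2}$ on $\cB_\delta$ for large $n$. Apply Lemma \ref{small} on an $\eps$-net of $\cB_\delta$. With probability at least $1-C\eps^{-m}\exp(-c\,c_\delta^2/\rho_n^2)$,
\begin{equation}\label{net}
\inf_{\cB_\delta}|w_n|\ge c_\delta d_n^{1/2}-\eps Y_n.
\end{equation}

(a) Take $\eps=\rho_n$. With probability tending to one the infimum is at least $c_\delta d_n^{1/2}/2$, while $|w_n(\widehat\beta_n)|^2=O_p(d_n^{1/2})$. So $\widehat\beta_n\to\beta^0$ in probability.

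A difference quotient with a small step $\delta$, together with $\Hb_3$, gives $\kappa_n\le C(\rho_n/\delta+\delta^a)$. Hence $\kappa_n\to0$. Let $\widehat h=d_n^{1/2}(\widehat\beta_n-\beta^0)$. The linearization of $w_n$, Lemma \ref{clt} and $\Hb_4$ give $|w_n(\widehat\beta_n)|\ge(c-o_p(1))|\widehat h|$. By \eqref{D1},
$$D_n(\widehat\theta_n)\ge(c-o_p(1))|\widehat h|^2-O_p(1)|\widehat h|\ge-O_p(1).$$
Now \eqref{basic}, \eqref{G1}, \eqref{G2} and $\Hb_5$ show that $\widehat\gamma_n\to\gamma^0$ in probability. Since $\theta^0$ is interior, $\widehat\theta_n$ is a consistent root.

(b) For each $j$ for which it exists, let $n_j$ be the first $n$ with $2^j\le d_n<2^{j+1}$. Use \eqref{net} at $n_j$ with $\eps=j^{-2}$. The exceptional probabilities are summable, because $\rho_{n_j}^2\log j\to0$. By \eqref{Yas}, a.s.\ $\inf_{\cB_\delta}|w_{n_j}|\ge c_\delta d_{n_j}^{1/2}/2$ for large $j$. As $|w_n(\beta)|$ is nondecreasing in $n$, we get $\inf_{\cB_\delta}|w_n|^2\ge c_\delta^2d_n/8$ for all large $n$. But $|w_n(\widehat\beta_n)|^2\le CY_n=o(d_n)$ a.s. Hence $\widehat\beta_n\to\beta^0$ a.s.

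If $d_n=O(n)$, then $-D_n(\widehat\theta_n)\le CY_n=o(n)$ a.s. So \eqref{basic}, \eqref{G1}, \eqref{G2} and $\Hb_5$ give $\widehat\gamma_n\to\gamma^0$ a.s. \qed

\subsection{Proof of Theorem \ref{T2}(a) and (b)}

By \eqref{G2} we can choose $\delta_n\to0$ so slowly that $d_n\delta_n^2\to\infty$, $n\delta_n^2\to\infty$ and $\sup|N_n|=o_p(n\delta_n^2)$. Let $\widehat\theta_n$ minimize $Q_n$ over $\{|\beta-\beta^0|\le\delta_n,\ |\gamma-\gamma^0|\le\delta_n\}$, so that \eqref{basic} holds. By \eqref{D4} and Lemma \ref{clt}, uniformly on this set,
$$D_n(\theta)\ge(c-o_p(1))|h|^2-O_p(1)|h|.$$
Hence $\widehat h=O_p(1)$ and $G_n(\widehat\gamma_n)-G_n(\gamma^0)\le O_p(1)$. On the sphere $|\gamma-\gamma^0|=\delta_n$, the right side of \eqref{G1} is at least $(c-o_p(1))n\delta_n^2$, by $\Hb_2$ and $\Hb_4$. So $\widehat\theta_n$ is interior to the set with probability tending to one, which proves existence.

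For any consistent root, \eqref{D3} gives
\begin{equation}\label{root}
S_n+J_n\widehat h=o_p(1)(1+|\widehat h|).
\end{equation}
By Lemma \ref{clt}, $\widehat h=-V_n^{-1}S_n+o_p(1)$, and \eqref{AN} follows.

For (b), \eqref{D2} gives $\partial G_n(\widehat\gamma_n)=O_p(1)$. By $\Hb_2$,
$$\partial_jEG_n(\gamma)=\tfrac12\sum_t\tr\big[\partial_j\{\Sigma_t(\gamma)^{-1}\}\{\Sigma_t-\Sigma_t(\gamma)\}\big]
=n\{U_n(\gamma-\gamma^0)\}_j+O(n|\gamma-\gamma^0|^{1+a}).$$
Lemma \ref{chain}, with $y_t=\mathrm{vec}(u_tu_t^T-\Sigma_t)$, gives $\|\partial N_n\|_{(a/2)}=O_p(n^{1/2})$. Thus $n^{-1/2}\partial N_n(\widehat\gamma_n)=T_n+o_p(1)$. It follows that $n^{1/2}(\widehat\gamma_n-\gamma^0)=-U_n^{-1}T_n+o_p(1)$, and Lemma \ref{clt} gives \eqref{joint}. \qed

\subsection{Proof of Theorem \ref{T2}(c)}

\begin{prop}\label{rigid}
For each $n$, let $K_{n1},\dots,K_{nm}$ be strictly lower triangular matrices of the same size, with $\tr(K_{ni}^TK_{nj})=\delta_{ij}$. Form $(S_n,J_n)$ with a standard Gaussian vector. Suppose that $(S_n,J_n)\toL(S,J)$, and that $S=JR$ for some $R\sim\cN(0,I_m)$ defined jointly with $(S,J)$. Then $\max_i\|K_{ni}\|\to0$.
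\end{prop}

We first deduce (c). Relation \eqref{root} does not use $\kappa_n\to0$, and \eqref{AN} gives $\widehat h=O_p(1)$. Replace $K_{ni}$ by $\sum_j(V_n^{-1/2})_{ij}K_{nj}$. This changes $\kappa_n$ and $\iota_n$ by bounded factors. For the new matrices, $\tr(K_{ni}^TK_{nj})=\delta_{ij}$ and $S_n=J_nR_n+o_p(1)$, where $R_n=-V_n^{1/2}\widehat h\toL\cN(0,I_m)$. By tightness, every subsequence has a further one along which $(S_n,J_n,R_n)\toL(S,J,R)$, with $S=JR$. If the innovations are not Gaussian, Lemma \ref{inv} shows that $(S,J)$ is also the limit for Gaussian ones. The proposition gives $\kappa_n\to0$ along the further subsequence, which proves (c).

\medskip
We now prove the proposition. It suffices to find, within any subsequence, a further one along which the conclusion holds. As $J$ is symmetric, $|v^TS|\le|Jv|\,|R|$. Hence, for every $v\in\R^m$,
\begin{equation}\label{tails}
P(|v^TS|>x|Jv|)\le P(|R|>x)=\exp\{-x^2/2+o(x^2)\},\qquad x\to\infty.
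\end{equation}
This is all that we use about $R$. The idea is that a random $J$ makes the left side too large.

\subsubsection{The form of the limit}

The splitting in this step is the usual one for Gaussian quadratic forms; compare Bogachev et al.\ (2015). Pass to an orthonormal eigenbasis of $\sum_i(K_{ni}^TK_{ni}+K_{ni}K_{ni}^T)$, ordered by decreasing eigenvalues. Pad with zeros and regard the $K_{ni}$ as operators on $\ell^2$. Let $\Pi_k$ be the projection on the first $k$ coordinates. The eigenvalues sum to $2m$, so $\|K_{ni}(I-\Pi_k)\|^2$ and $\|(I-\Pi_k)K_{ni}\|^2$ are at most $2m/k$. Along a subsequence, each $K_{ni}$ converges entrywise to a Hilbert--Schmidt operator $K_i$. The preceding bounds then give $\|K_{ni}-K_i\|\to0$.

Each $K_v=\sum v_iK_i$ is compact and is a norm limit of nilpotent operators. It has no nonzero eigenvalue, since the corresponding Riesz projection would be a limit of zero projections. By Lidskii's theorem, the trace of a trace class operator is the sum of its eigenvalues (Gohberg \& Krein, 1969, Chapter III). So $\tr(K_v^2)=0$ for all $v$, that is,
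\begin{equation}\label{lid}
\tr(K_iK_j)=0\quad\text{for all }i,j.
\end{equation}

Choose $k_n\to\infty$ with $k_n^{1/2}\max_i\|K_{ni}-K_i\|\to0$. Put $\Pi=\Pi_{k_n}$ and $K^\circ_{ni}=(I-\Pi)K_{ni}(I-\Pi)$. For any $L$, the operator $L-(I-\Pi)L(I-\Pi)$ has rank at most $2k_n$ and norm at most $2\|L\|$. Apply this to $L=K_{ni}-K_i$. Since also $\|K_i-\Pi K_i\Pi\|_F\to0$, we find
\begin{equation}\label{split}
\|K_{ni}-\Pi K_i\Pi-K^\circ_{ni}\|_F\to0,\qquad\|K_{ni}^\circ\|\to0.
\end{equation}
Let $\Gamma_{ij}=\delta_{ij}-\tr(K_i^TK_j)$. From \eqref{split}, \eqref{lid} and $\tr(K_{ni}K_{nj})=0$, we get $\tr(K_{ni}^{\circ T}K^\circ_{nj})\to\Gamma_{ij}$ and $\tr(K_{ni}^\circ K_{nj}^\circ)\to0$. In particular $0\le\Gamma\le I$.

Let $\xi$ be a sequence of independent $\cN(0,1)$ variables. For a Hilbert--Schmidt operator $L$, let $q_L(\xi)=\lim_k\sum_{j,j'\le k}L_{jj'}(\xi_j\xi_{j'}-\delta_{jj'})$. The limit exists a.s.\ and in $L^2$, and $E(q_Lq_{L'})=\tr(L^TL')+\tr(LL')$. We may take $S_{ni}=q_{K_{ni}}(\xi)$ and $J_{n,ij}=\langle K_{ni}\xi,K_{nj}\xi\rangle$.

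The operators $\Pi K_i\Pi$ and $K_{ni}^\circ$ act on disjoint sets of coordinates. After diagonalization, a linear combination of the $q_{K^\circ_{ni}}$ is a weighted sum of independent centred $\chi_1^2$ variables, with weights tending uniformly to zero. So $(q_{K^\circ_{ni}})_i\toL\cN(0,\Gamma)$. Also $\langle K_{ni}^\circ\xi,K_{nj}^\circ\xi\rangle\to\Gamma_{ij}$ in $L^2$. Hence, jointly in law,
\begin{equation}\label{limit}
S_i=Z_i+q_{K_i}(\xi),\qquad J_{ij}=\Gamma_{ij}+\langle K_i\xi,K_j\xi\rangle,
\end{equation}
where $Z\sim\cN(0,\Gamma)$ is independent of $\xi$.

Write $\Kb f=(K_1f,\dots,K_mf)$, so that $\|J-\Gamma\|\le|\Kb\xi|^2$. The variable $|\Kb\xi|^2$ is a sum of independent $\chi_1^2$ variables with summable weights. Therefore
\begin{equation}\label{ball}
P(|\Kb\xi|\le\eps)>0\quad\text{for every }\eps>0.
\end{equation}

\subsubsection{The matrix $\Gamma$ is a projection}

Suppose that $\Gamma v=\sigma^2v$ with $|v|=1$ and $0<\sigma<1$. Choose $\eps>0$ such that $\lambda=\sigma^2+\eps^2<\sigma$. By \eqref{ball}, the event $\mathcal E=\{|\Kb\xi|\le\eps,\ |q_{K_v}(\xi)|\le M\}$ has positive probability for large $M$. On this event $|Jv|\le\lambda$. Thus
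$$P(|v^TS|>x|Jv|)\ge P(\mathcal E)\,P(v^TZ>\lambda x+M)=\exp\{-(\lambda/\sigma)^2x^2/2+o(x^2)\},$$
which contradicts \eqref{tails}. So every eigenvalue of $\Gamma$ is $0$ or $1$.

A rotation of the index $i$ preserves the hypotheses, and we may assume $\Gamma=\diag(0_l,I_{m-l})$. For $i>l$ we have $\|K_i\|_F^2=1-\Gamma_{ii}=0$. If $l=0$, then $\|K_{ni}\|\to0$ for all $i$ and we are done.

Suppose therefore that $l\ge1$. For $i\le l$ we have $Z_i=0$ and, by \eqref{split},
\begin{equation}\label{HS}
\|K_{ni}-K_i\|_F\to0.
\end{equation}
We show that the tail bound makes these operators nearly antisymmetric on vectors where $\Kb$ is small, and then that triangularity forbids this.

\subsubsection{A consequence of the tail bound}

Fix $\eps=1/(800\sqrt m)$. We claim that there is an $x_0>0$ such that, for all $i\le l$ and $f\in\ell^2$,
\begin{equation}\label{form}
|\langle K_if,f\rangle|\le16\eps|f|\,|\Kb f|+8x_0|\Kb f|^2.
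\end{equation}
Let $\mathcal E_x=\{\xi:|q_{K_i}(\xi)|>x|\Kb\xi|^2\}$. Taking for $v$ the $i$-th coordinate vector in \eqref{tails} gives $P(\xi\in\mathcal E_x)\le Ce^{-x^2/4}$ for all $x>0$. By the Cameron--Martin formula, the law of $\xi\pm f$ has density $\exp(\pm\langle f,\xi\rangle-|f|^2/2)$ with respect to that of $\xi$. With $x=2|f|+x_0$, the Cauchy--Schwarz inequality gives
$$P(\xi\pm f\in\mathcal E_x)\le P(\xi\in\mathcal E_x)^{1/2}e^{|f|^2/2}\le Ce^{-x_0^2/8}.$$
By \eqref{ball} we can choose $x_0$, independently of $f$, so that with positive probability $|\Kb\xi|\le\eps$ and none of $\xi$, $\xi+f$, $\xi-f$ lies in $\mathcal E_x$. Almost surely on this event,
$$2|\langle K_if,f\rangle|=|q_{K_i}(\xi+f)+q_{K_i}(\xi-f)-2q_{K_i}(\xi)|\le4(2|f|+x_0)(\eps+|\Kb f|)^2.$$
When $|\Kb f|=\eps$ this is \eqref{form}. Both sides of \eqref{form} are homogeneous of degree two in $f$, and both vanish if $\Kb f=0$. The claim follows.

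Choose $\delta\in(0,1)$ with $x_0\delta\le\eps$, and write $\bar L=(L+L^T)/2$. Then \eqref{form} implies
\begin{equation}\label{form2}
|\langle\bar K_if,f\rangle|\le56\,\eps|\Kb f|\qquad\text{whenever }|f|\le2\text{ and }|\Kb f|\le3\delta.
\end{equation}

\subsubsection{The contradiction with triangularity}

Let $\Kb_nf=(K_{n1}f,\dots,K_{nl}f,0,\dots,0)$. Then $\|\Kb_n-\Kb\|_F\to0$ by \eqref{HS}, and $\|\Kb_n\|_F^2=l>\delta^2$. For given $n$, let $f_1,f_2,\dots$ be the original finite orthonormal basis, in which the $K_{ni}$ are strictly lower triangular. Let $t$ be the largest index such that $\sum_{s\ge t}|\Kb_nf_s|^2>\delta^2$. Put $e=f_t$, and let $\mathsf P$ be the projection on the span of $\{f_s:s>t\}$. Then
$$\|\Kb_n\mathsf P\|_F\le\delta<\mu_n,\qquad\text{where }\mu_n^2=\|\Kb_n\mathsf P\|_F^2+|\Kb_ne|^2.$$
By triangularity, $K_{ni}\mathsf P=\mathsf PK_{ni}\mathsf P$ is strictly triangular, $K_{ni}e=\mathsf PK_{ni}e$ and $\mathsf PK_{ni}^Te=0$. Hence
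\begin{equation}\label{ident}
\mu_n^2=\sum_{i\le l}\big(2\|\mathsf P\bar K_{ni}\mathsf P\|_F^2+4|\mathsf P\bar K_{ni}e|^2\big).
\end{equation}

For large $n$ we have $\|\Kb\mathsf P\|_F\le2\delta$ and $|\Kb e|\le2\mu_n$. Apply \eqref{form2} to an orthonormal basis of the range of $\mathsf P$ made of eigenvectors of $\mathsf P\bar K_i\mathsf P$, and sum the squares. This gives
$$\|\mathsf P\bar K_i\mathsf P\|_F\le56\,\eps\|\Kb\mathsf P\|_F\le112\,\eps\mu_n.$$
Next let $f$ be a unit vector in the range of $\mathsf P$, and let $\tau=\delta/(2\mu_n)$. The vectors $f\pm\tau e$ satisfy the conditions in \eqref{form2}. Subtracting the two quadratic forms gives $4\tau|\langle\bar K_ie,f\rangle|\le336\,\eps\delta$, and so
$$|\mathsf P\bar K_ie|\le168\,\eps\mu_n.$$
Insert these two bounds in \eqref{ident} and use \eqref{HS}. We obtain
$$\mu_n\le400\sqrt m\,\eps\mu_n+o(1)=\mu_n/2+o(1),$$
which contradicts $\mu_n>\delta$. Thus $l=0$, and the proposition is proved. \qed

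\subsection{Proof of Theorem \ref{T3}}

Part (a) is Theorem \ref{T2}. For (b), the case $\nu=1$ of \eqref{tail} gives $\Hb_3$ with $d_n=n$. Since $\psi_{t0k}(\beta^0)=0$ for $k\ge1$, we have $\|\Psi_{t,t-k}(\beta)\|_F\le C\sum_i\|\psi_{tik}\|_{(a)}$. So each block subdiagonal of $\Psi_n(\beta)$ has operator norm at most $C$, and the subdiagonals with $k\ge\nu$ together have squared Frobenius norm at most $Cn\varphi(\nu)$. Hence
$$\rho_n\le C\{\nu n^{-1/2}+\varphi(\nu)^{1/2}\}.$$
Take $\nu=\lceil n^{1/4}\rceil$. Then $\rho_n\to0$, and $\rho_n^2\log\log n\to0$ if $\varphi(\nu)=o(1/\log\log\nu)$. Theorems \ref{T1} and \ref{T2} now apply. Finally, shrinking $\Theta$ preserves the other assumptions and makes $\Hb_5$ true. \qed

\section{Checking the assumptions}\label{AppB}

We use Schur's test. If $H$ has nonnegative entries and a positive vector $f$ satisfies $Hf\le Cf$ and $H^Tf\le Cf$, then $\|H\|\le C$.

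\subsection{Example 1}

Put $b=\beta^0$ and $d_n=\mathcal I_n=\sum_{t\le n}t^{-2}Ex_{t-1}^2$. For $s<t$,
$$-\partial\Psi_{ts}=t^{-1}\prod_{j=s+1}^{t-1}(1+b/j)\asymp H_{ts}=t^{b-1}s^{-b}.$$
The entries are nonnegative, so $\rho_n\asymp\kappa_n\asymp\|H\|/\|H\|_F$. Let $f_t=t^{-1/2}$.

If $b<1/2$, then $Ex_t^2\sim\sum_{s\le t}(t/s)^{2b}\sim t/(1-2b)$, and $d_n\sim(\log n)/(1-2b)$. Schur's test with $f$ gives $\|H\|\le C$. So $\rho_n^2=O(1/d_n)$, and Theorems \ref{T1} and \ref{T2}(a) apply.

If $b=1/2$, then $\|H\|_F\asymp\log n$ and $\|H\|\ge f^THf/|f|^2\ge c\log n$. Each row and column of $H$ has squared norm $O(\log n)$. Hence $\kappa_n\ge c$ and $\iota_n\to0$, and Theorem \ref{T2}(c) applies.

If $b>1/2$, both $\|H\|_F^2$ and the squared norm of the first column are of order $n^{2b-1}$. Hence $\kappa_n\ge c$, and Theorem \ref{T2}(c) applies to Gaussian innovations.

\subsection{Example 2}

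The difference $y_t=e_t(\beta)-\eta_t$ satisfies $y_t=(1-\beta t^{-\alpha})y_{t-1}-(\beta-\beta^0)t^{-\alpha}\eta_{t-1}$. Therefore
$$\Psi_{ts}(\beta)=-(\beta-\beta^0)(s+1)^{-\alpha}\prod_{j=s+2}^t(1-\beta j^{-\alpha}).$$
Let $\tau_t=\sum_{j\le t}j^{-\alpha}$ and $H^\lambda_{ts}=s^{-\alpha}e^{-\lambda(\tau_t-\tau_s)}$ for $s<t$. Uniformly on $\cB$, the function $\Psi_{ts}$ and its first two derivatives are bounded by $CH^c_{ts}$, and $|\Psi_{ts}(\beta)|\ge c|\beta-\beta^0|H^C_{ts}$.

Fix $\lambda>0$. The row sums of $H^\lambda$ are Riemann sums of an exponential with mesh at most one, so they are bounded. We have $\tau_t-\tau_s\ge(t-s)(2s)^{-\alpha}$ for $t\le2s$, and $\tau_t-\tau_s\ge t^{1-\alpha}/2$ for $t>2s$. Also $\tau_t-\tau_s\le1$ for $t\le s+s^\alpha$. Thus $\sum_{s<t\le n}e^{-\lambda(\tau_t-\tau_s)}$ is at most $Cs^\alpha$, and is at least $cs^\alpha$ when $s\le n/2$. So the column sums are bounded too, $\|H^\lambda\|\le C$ and $\|H^\lambda\|_F^2\asymp n^{1-\alpha}$. This gives $\Hb_3$ and $\Hb_5$ with $d_n=n^{1-\alpha}$, and $\rho_n^2=O(1/d_n)$.

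Finally, $v_t=E(\partial e_t(\beta^0))^2$ satisfies $v_t=(1-\beta^0t^{-\alpha})^2v_{t-1}+t^{-2\alpha}$ for $t\ge2$. Since $\alpha<1$, the sequence $z_t=t^\alpha v_t$ satisfies $z_t=\{1-(2\beta^0+o(1))t^{-\alpha}\}z_{t-1}+t^{-\alpha}$. Hence $z_t\to1/(2\beta^0)$ and $V_n\to1/\{2\beta^0(1-\alpha)\}$, which gives $\Hb_4$ and the stated variance.

\subsection{Remark \ref{sharp}(i)}\label{B3}

The model is linear in $\beta$, with $-\partial\Psi_{ts}=t^{-1/2}s/(t-1)$ for $s<t$. The squared norm of row $t$ tends to $1/3$. So the sums in \eqref{tail} are bounded, $\Hb_3$--$\Hb_5$ hold with $d_n=n$, and $V_n\to1/3$. The column norms are bounded as well, so $\iota_n=O(1/n)$. The entries $-\partial\Psi_{ts}$ add up to $\sum_{t=2}^nt^{1/2}/2\sim n^{3/2}/3$, and testing on a constant vector gives $\liminf\kappa_n\ge1/3$. By Theorem \ref{T2}(c), no consistent root satisfies \eqref{AN}.

\end{document}
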